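# Optimal Transport PAC-Bayes Bounds Without Regularity, and a Converse for Every Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Ochs and Fadili proved a PAC-Bayes bound with a general optimal transport (OT) cost, assuming that the loss is bounded and that the squared generalization gap is uniformly regular for the cost. We remove both assumptions. For every integrable loss we give a family of explicit costs for which an OT bound holds with leading constant 3. The family is complete: on each learning problem, every separable deterministic cost that gives a valid two-sided OT bound dominates a member of the family, up to universal constants. For Lipschitz losses we deduce concave-cost and Wasserstein-$p$ bounds, with matching lower bounds.

## 1 Introduction

A generalization bound certifies that a rule fitted to a sample will also work on new data. PAC-Bayes bounds do so for all posteriors at once, and charge each posterior for its discrepancy from a prior (McAllester, 1999; Catoni, 2007). The classical charge is the Kullback–Leibler (KL) divergence. It is infinite as soon as the posterior leaves the support of the prior, even if it only moves to very similar hypotheses. Transport costs avoid this defect.

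Beck, Ochs and Fadili (2026) give a PAC-Bayes bound for an arbitrary cost $c$. They assume that the squared gaps of all pairs of hypotheses differ by at most $C_nc$. This is itself a uniform convergence statement, which has to be proved by other means. We ask whether it can be dropped, and which costs give valid bounds at all. We prove the following.

- **An unconditional bound** (Theorem 2.2). It requires only an integrable loss, and its constants are explicit.
- **A converse on every learning problem** (Theorem 2.5). Up to universal constants, Theorem 2.2 recovers every valid two-sided OT bound with a separable deterministic cost, however that bound was proved. This includes the bound of Beck et al., without its $\ln n$ (Corollary 2.6).
- **A strict separation** (Proposition 3.4). For a Lipschitz loss on the real line our bound is $O(n^{-1/2})$, whereas theirs is at least $8^{-1/2}$ for every admissible cost.
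- **Sharp rates** (Theorems 3.1–3.3). In dimension $k$, the optimal coefficient of $W_p$ for $1$-Lipschitz losses has order $\min\{1,\sqrt{(k+(p-1)^{-1}+\ln(1/\delta))/n}\}$ at each fixed radius.

### 1.1 Related Work

Amit et al. (2022) derive total variation and $W_1$ bounds from regularity of the squared gap. Haddouche and Guedj (2023) obtain dimension-dependent Euclidean versions. Viallard et al. (2023) allow heavy tails, but their Wasserstein term does not decay with $n$. Viallard et al. (2024) combine KL and $W_1$ through an intermediate distribution, again under regularity of the gap. We borrow that device.

Chaining was combined with PAC-Bayes analysis by Audibert and Bousquet (2007), and with transport by Miyaguchi (2019) and Chu and Raginsky (2023). Xu (2026) and Hu and Simchi-Levi (2026) prove simultaneous pointwise bounds under tail conditions on increments. Li and Xu (2026) prove such bounds for bounded losses, in a mixed empirical and population metric. Their Theorem 3 shows that their chaining bound is sharp on some problems and not on others. Our converse applies to each problem.

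The form of our cost comes from the theory of Bernoulli processes. The capped quadratic distortion is due to Talagrand (1994). Following Liu (2025), and crediting unpublished notes of van Handel, Liu and Zadik (2026) characterize Bernoulli widths by integrating its rate–distortion function over all scales. A related pointwise functional appears in Hu, Wang and Wu (2026).

The deep input to our converse is Theorem 1.2 below, which rests on Bednorz and Latała (2014) and Bednorz and Martynek (2022). It describes one expected supremum. We extend it to arbitrary hypothesis-dependent penalties, with a sample-independent prior and no logarithmic loss.

### 1.2 Preliminaries and Notation

Let $\mathcal H$ be a Polish space, and let $Z_1,\dots,Z_n$ be i.i.d. with law $\mu$ on a standard Borel space $\mathcal Z$. The loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R$ is measurable, and each $\ell(h,\cdot)$ is $\mu$-integrable. We write $\rho[f]=\int f\,d\rho$. The generalization gap is
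$$\Delta(h)=\mu[\ell(h,\cdot)]-\frac1n\sum_{i=1}^n\ell(h,Z_i).$$
The prior $P$ does not depend on the sample, and $(P\otimes\mu)[|\ell|]<\infty$. The letters $Q,\eta$ range over probability measures on $\mathcal H$ that integrate $|\Delta|$.

For measurable $c\ge0$, let $\mathrm{OT}_c(Q,P)$ be the infimum of $\int c(h,u)\,\pi(dh,du)$ over couplings $\pi$ of $Q$ and $P$. For a metric $d$, put $W_p^p=\mathrm{OT}_{d^p}$.

The letter $L$ denotes positive universal constants, which may differ between occurrences. We write $[x]_b=\max\{-b,\min\{x,b\}\}$ and $\psi(x)=\min\{1,x^2\}$. Note that
$$\psi(x+y)\le2\psi(x)+2\psi(y),\qquad \int_0^\infty\psi(x/t)\,dt=2|x|.$$
We use the Donsker–Varadhan inequality $\rho[X]\le \mathrm{KL}(\rho\|\rho')+\ln\rho'[e^X]$ for bounded $X$. Equality holds when $d\rho\propto e^Xd\rho'$.

The result we improve is the following.

**Theorem 1.1** (Beck et al., 2026, Theorem 2.2). *Let $\ell\in[0,1]$ and $n\ge2$. Suppose that almost surely*
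$$\Delta(h)^2-\Delta(u)^2\le C_n\,c(h,u)\quad\text{for all }h,u.\tag{1}$$
*Then, with probability at least $1-\delta$, all $Q$ with $c\in L^1(P\otimes Q)$ satisfy*
$$Q[\Delta]\le\sqrt{C_n\mathrm{OT}_c(Q,P)+\frac{\ln(n/\delta)}{2(n-1)}}.$$

Their applications verify (1) only with high probability. Our comparisons therefore allow any cost that satisfies (1) with probability at least $1/2$.

The next theorem is used only for the converse. We state the part that we need.

**Theorem 1.2** (Talagrand, 2021, Theorem 6.8.3). *Let $X_1,\dots,X_N$ be i.i.d., and let $\mathcal F$ be a countable class of centered square-integrable functions with $\mathbb E\sup_{F\in\mathcal F}|\sum_{i\le N}F(X_i)|\le r$. There are decompositions $F=F^1+F^2$ and nonempty sets $A_j\subset L^2$, with $|A_0|=1$ and $|A_j|\le2^{2^j}$, such that every $F\in\mathcal F$ satisfies*
$$\sqrt N\sum_{j\ge0}2^{j/2}\operatorname{dist}_{L^2}(F^1,A_j)\le Lr,\qquad N\|F^2\|_{L^1}\le Lr.$$

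## 2 Main Result: An Unconditional Transport Bound and Its Converse

We first describe how two hypotheses are compared. On $\mathcal Z^2$ set
$$f_h(z,z')=\frac{\ell(h,z')-\ell(h,z)}n,\qquad \nu=\sum_{i=1}^n\delta_{Z_i}\otimes\mu,$$
so that $\Delta(h)=\nu[f_h]$. For $t>0$ define
$$q_t(h,g)=\nu\Big[\psi\Big(\frac{f_h-f_g}t\Big)\Big],\qquad s(h,g)^2=n\,\nu[(f_h-f_g)^2].$$
Then $q_t\le\min\{n,s^2/(nt^2)\}$. For losses in $[0,1]$ we have $s\le2$.

**Definition 2.1.** A *local prior* is a Markov kernel $(K_u)_{u\in\mathcal H}$ on $\mathcal H$ together with a measurable $\tau:\mathcal H\to(0,\infty)$, both independent of the sample. Its *canonical cost* at level $a\ge0$ is
$$\kappa_a(h,u)=\int_0^\infty\min\Big\{q_t(h,u),\ -\ln\!\int e^{-q_t(h,g)}K_u(dg)+a+2\ln_+\frac t{\tau(u)}\Big\}\,dt.$$

At each scale, $h$ is approximated either by $u$, at no charge, or by a hypothesis drawn from $K_u$, at a charge in information. The cost vanishes on the diagonal and is at most $2\nu[|f_h-f_u|]$, so it is always finite. Since $\int_0^\infty\min\{s^2/(nt^2),a\}\,dt=2s\sqrt{a/n}$, we also have
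$$\kappa_a\le\kappa_0+2s\sqrt{a/n}.\tag{2}$$
The cost involves $\mu$ through $q_t$. It is increasing in $q_t$, so any known upper bound on $q_t$ may be substituted.

**Theorem 2.2.** *Fix an integrable loss, $n\ge1$ and a local prior.*

*(i) There is a jointly measurable random function $M\ge0$ with $\mathbb EM(u)\le1$ such that, for every sample, all $h,u$ and all $a\ge0$,*
$$|\Delta(h)-\Delta(u)|\le3\kappa_a(h,u)+5\tau(u)e^{-a}M(u).$$

*(ii) Let $\delta\in(0,1)$ and $a=\ln(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $Q$,*
$$\boxed{\ |Q[\Delta]-P[\Delta]|\le3\,\mathrm{OT}_{\kappa_a}(Q,P)+5P[\tau].\ }$$
*On the same event, all $Q$ and all $\eta\ll P$ satisfy $|Q[\Delta]-\eta[\Delta]|\le3\,\mathrm{OT}_{\kappa_a}(Q,\eta)+5P[\tau]$, where now $a=a(u)=\ln\frac1\delta+\ln_+\frac{d\eta}{dP}(u)$.*

The proof is in Supplementary Material A. The term $P[\Delta]$ is a single average of i.i.d. centered variables. The slack $\tau$ enters the cost only through a logarithm, so it can be taken far below $n^{-1/2}$. For bounded losses the result takes a more familiar form.

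**Corollary 2.3.** *If $\ell\in[0,1]$, then with probability at least $1-\delta$, for all $Q$ and $\eta$,*
$$|Q[\Delta]|\le B_\delta(Q,\eta):=3\,\mathrm{OT}_{\kappa_0}(Q,\eta)+5P[\tau]+13\sqrt{\frac{\mathrm{KL}(\eta\|P)+\ln(3/\delta)}n}.$$

The converse needs a mild condition that makes suprema measurable.

**Definition 2.4.** A *separable cost* is a deterministic measurable $c:\mathcal H^2\to[0,\infty)$, vanishing on the diagonal, for which some countable $\mathcal H_0\subset\mathcal H$ has the following property. For all $h\ne u$ there are $h_j\in\mathcal H_0$ with $\ell(h_j,\cdot)\to\ell(h,\cdot)$ pointwise and $\limsup_jc(h_j,u)\le c(h,u)$.

This covers countable classes, losses and costs that are continuous in $h$, and the total variation cost on pointwise measurable classes. Resetting a cost to zero on the diagonal does not affect (1).

**Theorem 2.5.** *Let $c$ be a separable cost for an integrable loss.*

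*(i) Suppose that $\tau>0$ is measurable and that, for $P$-almost every $u$,*
$$\mathbb E\sup_{h\in\mathcal H_0}\big(|\Delta(h)-\Delta(u)|-c(h,u)\big)_+\le\tau(u).\tag{3}$$
*Then there is a kernel $K$ such that, for $P$-almost every $u$,*
$$\mathbb E\sup_{h\in\mathcal H}\big(\kappa_0(h,u)-Lc(h,u)\big)_+\le L\tau(u).\tag{4}$$

*(ii) Let $\varepsilon>0$. Suppose that a random variable $\xi$ with $\mathbb E\xi\le\varepsilon$ satisfies, almost surely,*
$$|Q[\Delta]-P[\Delta]|\le\mathrm{OT}_c(Q,P)+\xi\quad\text{for all }Q.\tag{5}$$
*Then there are a local prior with $P[\tau]\le3\varepsilon$ and a random variable $\xi'\ge0$ with $\mathbb E\xi'\le L\varepsilon$ such that*
$$\mathrm{OT}_{\kappa_0}(Q,P)\le L\,\mathrm{OT}_c(Q,P)+\xi'\quad\text{for all }Q.\tag{6}$$

The proof is in Supplementary Material B. By Theorem 2.2(i), (6) in turn implies (5) with $Lc$ and $L\varepsilon$ in place of $c$ and $\varepsilon$. Hence, up to constants, a cost is valid if and only if it dominates a canonical cost. There is no additive $n^{-1/2}$ in this equivalence, so it also covers fast rates.

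**Corollary 2.6.** *Let $\ell\in[0,1]$ and let $c$ be separable.*

*(i) Suppose that (1) holds with probability at least $1/2$. Then there is a local prior such that for every $\delta$, with probability at least $1-\delta$, all $Q,\eta$ satisfy*
$$B_\delta(Q,\eta)\le L\,\mathrm{OT}_{\sqrt{C_nc}}(Q,\eta)+L\sqrt{\frac{\mathrm{KL}(\eta\|P)+\ln(3/\delta)}n}.$$

*(ii) Suppose only that, with probability at least $1/2$, $|Q[\Delta]|\le\mathrm{OT}_c(Q,P)+\varepsilon$ for all $Q$. Then there is a local prior such that for every $\delta$, with probability at least $1-\delta$, all $Q$ satisfy*
$$B_\delta(Q,P)\le L\Big(\mathrm{OT}_c(Q,P)+\varepsilon+\sqrt{\ln(3/\delta)/n}\Big).$$

Both corollaries are proved in Supplementary Material C. Jensen's inequality gives $\mathrm{OT}_{\sqrt{C_nc}}\le\sqrt{C_n\mathrm{OT}_c}$. So part (i) recovers Theorem 1.1 and the KL–Wasserstein bound of Viallard et al. (2024), up to a universal factor and without $\ln n$.

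## 3 Cases of Explicit Transport Cost

In this section $(\mathcal H,d)$ is a complete separable metric space, possibly unbounded. We assume that every closed ball is covered by at most $e^D$ closed balls of half its radius, where $D\ge1$. A normed space of dimension $k$ has this property with $D=k\ln5$. The kernels used here depend only on the metric and on one reference radius.

### 3.1 Concave OT Bound for Lipschitz Losses

Let $\phi(x)=\sqrt{\ln(1+x^2)}$. This function is increasing and concave on $[0,\infty)$.

**Theorem 3.1.** *Let $\ell\in[0,1]$ be $G$-Lipschitz in $h$, with $G>0$. With probability at least $1-\delta$, for all $Q,\eta$,*
$$|Q[\Delta]|\le L\sqrt{\frac Dn}\,\mathrm{OT}_{\phi(Gd)}(Q,\eta)+L\sqrt{\frac{\mathrm{KL}(\eta\|P)+\ln(3/\delta)}n}.$$

The transport cost here is at most $\phi(GW_1(Q,\eta))\le GW_1(Q,\eta)$. Neither compactness nor smoothness is required.

### 3.2 Wasserstein-$p$ Bound for Unbounded Losses

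The Wasserstein-$p$ theorem of Beck et al. assumes Hölder continuity of order $p$. For $p>1$ on a convex set, this forces the loss to be constant in $h$. Ordinary Lipschitz continuity turns out to be enough, even with a heavy-tailed modulus.

**Theorem 3.2.** *Suppose that $|\ell(h,z)-\ell(g,z)|\le G(z)d(h,g)$, where $0<\mu[G^2]<\infty$. Put $\Gamma=\mu[G^2]^{1/2}+(\frac1n\sum_iG(Z_i)^2)^{1/2}$ and fix $r>0$. With probability at least $1-\delta$, for all $p>1$ and all $Q$,*
$$|Q[\Delta]-P[\Delta]|\le L\,\Gamma w\sqrt{\frac{D+\frac1{p-1}+\ln\frac w{r\delta}}n},\qquad w=\max\{W_p(Q,P),r\}.$$

Theorems 3.1 and 3.2 are proved in Supplementary Material D.

### 3.3 Lower Bounds and Separation

**Theorem 3.3.** *Let $\mathcal H$ be a normed space of dimension $k\ge1$. Let $G,r>0$, $p>1$ and $\delta\le1/22$. For each item below there are a $G$-Lipschitz loss, a law $\mu$ and a prior with $P[\Delta]=0$ such that, with probability greater than $\delta$, some $Q$ has the stated properties.*

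*(a) $W_p(Q,P)\le r$ and $Q[\Delta]\ge L^{-1}Gr\min\big\{1,\sqrt{(k+\frac1{p-1}+\ln\frac1\delta)/n}\big\}$.*

*(b) $W_1(Q,P)\le r$ and $Q[\Delta]\ge L^{-1}Gr$.*

*(c) The loss lies in $[0,1]$, $\mathrm{OT}_{\phi(Gd)}(Q,P)\le\phi(Gr)$, and $Q[\Delta]\ge L^{-1}\min\{1,Gr,\phi(Gr)\sqrt{k/n}\}$.*

Together with the trivial bound $2GW_1$, part (a) shows that Theorem 3.2 is sharp at radius $r$, jointly in $k,p,\delta,n$. By (b), no $W_1$ bound with a vanishing coefficient holds uniformly over Lipschitz losses of unrestricted range, even on the line. By (c), $\phi$ has the right order in Theorem 3.1.

**Proposition 3.4.** *For every $n$ there are a $1$-Lipschitz loss on $\mathcal H=\mathbb R$ with values in $[0,1]$, a law $\mu$, and measures $P,Q$ with the following properties.*

- *The bound of Theorem 3.1 at $(Q,P)$ is at most $L\sqrt{\ln(3/\delta)/n}$.*
- *Every deterministic pair $(C_n,c)$ that satisfies (1) with probability at least $1/2$ has $C_n\mathrm{OT}_c(Q,\eta)\ge1/8$ for all $\eta\ll P$.*

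The proofs are in Supplementary Material E.

## 4 Conclusion

OT PAC-Bayes bounds need neither uniform regularity nor a bounded loss, and the canonical costs account for all valid two-sided bounds with separable deterministic costs.

The converse has limits. Its local prior may depend on $\mu$, and its constant is inherited from Theorem 1.2. For a particular regular cost, Theorem 1.1 can therefore still be smaller by a constant factor. We also make no optimality claim against purely one-sided bounds.

# Supplementary Materials

## A Proof of Theorem 2.2

We follow a clipped version of the gap from fine to coarse scales. The next lemma replaces its increment by a quantity that does not involve $h$.

**Lemma A.1.** *For real $x,y$ and $\chi=[x-y]_{5/4}$,*
$$\big|[x]_1-[y]_{1/4}-\chi\big|+\chi^2/6\le8\psi(x/4)+2\psi(y).$$

*Proof.* Call the first term $\theta$. Always $\theta\le5/2$ and $\chi^2/6\le25/96$. This settles the case $|x|>4$.

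Let $|x|\le4$ and $|y|\le1$. Clipping at $5/4$ is $1$-Lipschitz and fixes $[x]_1-[y]_{1/4}$. Hence
$$\theta\le(|x|-1)_++(|y|-\tfrac14)_+\le x^2/4+y^2.$$
Also $\chi^2/6\le(x-y)^2/6\le x^2/4+y^2/2$. The sum is at most $x^2/2+2y^2$, as required.

Let $|x|\le4$ and $|y|>1$. By symmetry assume $y>1$. Then $-5/4\le\chi\le[x]_1+1/4$, so $\theta\le1+|x|\le3/2+x^2/2$. Adding $25/96$ gives at most $x^2/2+2$. ∎

*Proof of Theorem 2.2.* **Step 1: the function $M$.** Fix $u$ and write $K=K_u$, $\tau=\tau(u)$. Put
$$X_t(g,g')=\nu\Big[\frac\chi3-\frac{\chi^2}{18}\Big],\qquad\chi=\Big[\frac{f_{g'}-f_g}t\Big]_{5/4}.$$
Exchanging $z$ and $z'$ changes the sign of $\chi$, so $\chi$ is symmetric under $\mu\otimes\mu$. By Jensen's inequality and independence,
$$\mathbb Ee^{X_t(g,g')}\le\Big((\mu\otimes\mu)\big[\cosh(\chi/3)e^{-\chi^2/18}\big]\Big)^n\le1.$$
Define
$$M_t=(K\otimes K+K\otimes\delta_u+\delta_u\otimes K)[e^{X_t}],\qquad M(u)=\frac1{6\tau}\int_0^\infty\psi(\tau/t)M_t\,dt.$$
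Then $\mathbb EM_t\le3$ and $\mathbb EM(u)\le1$.

**Step 2: approximating $h$.** Fix the sample, $h$ and $a$, and let $a_t=a+2\ln_+(t/\tau)$. Call $t$ *active* if the second entry of the minimum in Definition 2.1 is strictly smaller than the first.

For active $t$, let $\rho_t(dg)\propto e^{-q_t(h,g)}K(dg)$ and $\gamma_t=\mathrm{KL}(\rho_t\|K)+a_t$. Otherwise let $\rho_t=\delta_u$ and $\gamma_t=0$. Write $\bar q_t=\rho_t[q_t(h,\cdot)]$. The equality case of Donsker–Varadhan gives
$$\kappa_a(h,u)=\int_0^\infty(\bar q_t+\gamma_t)\,dt.$$

Set $\Phi(t)=\int\nu\big[[f_h-f_g]_{t/4}\big]\rho_t(dg)$. Then $|\Phi(t)|\le nt/4$. All large $t$ are inactive, because $q_t\le n$ and $a_t\to\infty$. By dominated convergence, $\Phi(t)\to\Delta(h)-\Delta(u)$ as $t\to\infty$. Now
$$\int_\alpha^\beta\frac{\Phi(4t)-\Phi(t)}t\,dt=\int_\beta^{4\beta}\frac{\Phi(t)}t\,dt-\int_\alpha^{4\alpha}\frac{\Phi(t)}t\,dt.$$
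Letting $\alpha\to0$ and $\beta\to\infty$ yields
$$(\ln4)\,|\Delta(h)-\Delta(u)|\le\int_0^\infty\frac{|\Phi(4t)-\Phi(t)|}t\,dt.\tag{7}$$

**Step 3: one increment.** Apply Lemma A.1 with $x=(f_h-f_g)/t$ and $y=(f_h-f_{g'})/t$. Integrating against $\nu$ and $\rho_{4t}(dg)\rho_t(dg')$ gives
$$\frac{\Phi(4t)-\Phi(t)}t\le3(\rho_{4t}\otimes\rho_t)[X_t]+8\bar q_{4t}+2\bar q_t.$$
The opposite difference obeys the same bound with $\rho_t\otimes\rho_{4t}$.

Suppose that $t$ or $4t$ is active. Apply Donsker–Varadhan with reference measure $K$ at an active scale and $\delta_u$ at an inactive one. The resulting logarithmic moment is at most $\ln M_t\le a_t+e^{-a_t-1}M_t$. Since $a_{4t}\ge a_t\ge0$, both averages of $X_t$ are at most
$$\gamma_{4t}+\gamma_t+e^{-a-1}\psi(\tau/t)M_t.$$
This also holds when neither scale is active, because $X_t(u,u)=0$. Substituting into (7) and changing variables,
$$(\ln4)\,|\Delta(h)-\Delta(u)|\le\int_0^\infty\Big(4\bar q_t+\frac{15}4\gamma_t\Big)dt+\frac{18}e\,\tau e^{-a}M(u).$$
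Part (i) follows from $4/\ln4<3$ and $18/(e\ln4)<5$.

**Step 4: transport.** We may assume $P[\tau]<\infty$. By Markov's inequality, $\delta P[\tau M]\le P[\tau]$ with probability at least $1-\delta$. For $\eta\ll P$ and the stated $a(u)$, we have $\eta[\tau e^{-a}M]\le\delta P[\tau M]$. Integrate (i) against a coupling of $Q$ and $\eta$, and take the infimum over couplings. The first claim of (ii) is the case $\eta=P$. ∎

## B Proof of Theorem 2.5

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put $X_i=(Z_i,Z_i')$. Let $\sigma_i$ be independent uniform signs. Write
$$\hat\nu=\sum_i\delta_{X_i},\qquad\nu^\sigma=\sum_i\sigma_i\delta_{X_i},\qquad\bar\nu=n\,\mu\otimes\mu.$$
Call $F$ *antisymmetric* if $F(z',z)=-F(z,z')$. On a class of such functions, the processes $\hat\nu[F]$ and $\nu^\sigma[F]$ have the same law.

**Lemma B.1.** *For $r>0$, Theorem 1.2 also holds for countable classes of integrable antisymmetric functions on $(\mathcal Z^2,\mu\otimes\mu)$.*

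*Proof.* By Jensen's inequality, the envelope $F^*=\sup_F|F|$ has mean at most $r$. Choose $B$ with $N\|(F^*-B)_+\|_{L^1}\le r$. The functions $[F]_B$ are bounded and antisymmetric, hence centered. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), their expected supremum is at most $2r$. Apply Theorem 1.2 to them, and add $F-[F]_B$ to the second part. ∎

*Proof of Theorem 2.5(i).* Fix $u$ satisfying (3). In Steps 1–4 all hypotheses belong to the countable set $\mathcal H'=\mathcal H_0\cup\{u\}$. Put
$$b(h)=c(h,u),\qquad\tau=\tau(u),\qquad F_h=f_h-f_u,\qquad t_k=2^k\tau\quad(k\in\mathbb Z).$$
Applying (3) to both samples gives
$$\mathbb E\sup_h\big(|\hat\nu[F_h]|-2b(h)\big)_+\le2\tau,\tag{8}$$
and the same holds for $\nu^\sigma$. Summing two geometric series gives
$$\sum_kt_k\psi(x/t_k)\le4|x|.\tag{9}$$

**Step 1: the measure $K$.** For $m\ge1$ let $\mathcal H_m=\{h:b(h)\le t_m\}$. By (8), $\mathbb E\sup_{\mathcal H_m}|\hat\nu[F_h]|\le3t_m$. Lemma B.1 provides sets $A_{m,j}$ and decompositions $F_h=F_h^1+F_h^2$, depending on $m$, such that for $h\in\mathcal H_m$
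$$\bar\nu[|F_h^2|]\le Lt_m,\qquad\sum_{j\ge0}2^{j/2}e_j\le Lt_m,\qquad e_j:=\operatorname{dist}_{L^2(\bar\nu)}(F_h^1,A_{m,j}).\tag{10}$$

For $m\ge1$, $k\le m$, $j\ge0$ and $v\in A_{m,j}$, choose $p(k,v)\in\mathcal H'$ that minimizes $g\mapsto\bar\nu[\psi((F_g-v)/t_k)]$ up to an additive error $1$. Give this point mass
$$2^{-m}\,2^{-(m-k+1)}\,2^{-(j+1)}/|A_{m,j}|.$$
These masses add up to a probability measure $K$. Define $\lambda_k(u)=0$ and, for $g\ne u$,
$$\lambda_k(g)=\ln\frac1{K(\{g\})}+2\ln_+\frac{t_{k+1}}\tau.$$

**Step 2: deterministic approximations.** We claim that each $h$ has a deterministic sequence $(g_k)_{k\in\mathbb Z}$, equal to $u$ for large $k$, such that
$$\Lambda(h):=\bar\nu[U_h]+\sum_kt_k\lambda_k(g_k)\le L(b(h)+\tau),\qquad U_h:=\sum_kt_k\psi\Big(\frac{f_h-f_{g_k}}{t_k}\Big).\tag{11}$$
Let $m\ge1$ be least with $h\in\mathcal H_m$, and put $r=t_m$. Then $r\le2(b(h)+\tau)$.

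*Scales $t_k\le r/m$.* Let $j_k$ be the least $j$ with $e_j\le2^{j/2}t_k$. Let $v\in A_{m,j_k}$ be nearest to $F_h^1$, and set $g_k=p(k,v)$. Since $h$ competes in the definition of $p(k,v)$,
$$\bar\nu\Big[\psi\Big(\frac{F_h-F_{g_k}}{t_k}\Big)\Big]\le4\bar\nu\Big[\psi\Big(\frac{F_h-v}{t_k}\Big)\Big]+2\le8\bar\nu[\psi(F_h^2/t_k)]+8\cdot2^{j_k}+2.$$
Moreover $\lambda_k(g_k)\le L(m+(m-k)+2^{j_k})$.

Over these scales, $\sum t_km\le2r$ and $\sum t_k(m-k)\le2r$. If $j_k=j\ge1$, then $t_k<2^{-(j-1)/2}e_{j-1}$. Therefore
$$\sum t_k2^{j_k}\le2r+4\sum_{j\ge0}2^{j/2}e_j.$$
By (9) and (10), these scales contribute at most $Lr$ to $\Lambda(h)$.

*Scales $t_k>r/m$.* Set $g_k=u$. Let $m'=\min\{m,n\}$, and let $S_1,\dots,S_{m'}$ be the sums of $F_h(X_i)$ over disjoint blocks of size $N=\lfloor n/m'\rfloor$. They are i.i.d. and symmetric. Given their absolute values, they are all nonnegative with probability at least $2^{-m'}$. Discarding the leftover centered terms in (8) by Jensen's inequality,
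$$2\tau\ge\mathbb E\Big(\Big|\sum_lS_l\Big|-2r\Big)_+\ge2^{-m'}\big(m'\,\mathbb E|S_1|-2r\big).$$
Since $2^{m'}\tau\le r$, we obtain $m'\,\mathbb E|S_1|\le4r$. It follows that
$$F_h=F'+F'',\qquad\bar\nu[F'^2]\le Lr^2/m,\qquad\bar\nu[|F''|]\le Lr.$$
Indeed, if $m\ge n$, take $F'=0$. If $m<n$, apply Lemma B.1 to $\{0,F_h\}$ with sample size $N\ge n/(2m)$, subtract the two decompositions, and use $|A_0|=1$. By (9), these scales contribute at most
$$2\bar\nu[F'^2]\sum_{t_k>r/m}t_k^{-1}+8\bar\nu[|F''|]\le Lr.$$
This proves (11).

For $t\in[t_k,t_{k+1}]$, the integrand of $\kappa_0(h,u)$ is at most $q_{t_k}(h,g_k)+\lambda_k(g_k)$. Hence
$$\kappa_0(h,u)\le\nu[U_h]+\Lambda(h).\tag{12}$$
It remains to pass from $\bar\nu[U_h]$ to $\nu[U_h]$, uniformly in $h$.

**Step 3: a pointwise comparison.** Put $x_k=f_h-f_{g_k}$ and $v_k=[x_k-x_{k-1}]_{2t_k}$. Define
$$V_h=\sum_kv_k,\qquad E_h=\sum_kv_k^2/t_k,\qquad\Theta_h=F_h-V_h.$$
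Both series converge uniformly on $\mathcal Z^2$. We claim that, pointwise,
$$L^{-1}U_h\le|\Theta_h|+E_h\le LU_h.\tag{13}$$

For the upper bound, write $\psi_k=\psi(x_k/t_k)$. Then $v_k^2/t_k\le8t_k(\psi_k+\psi_{k-1})$, so $E_h\le24U_h$. Next,
$$F_h=\sum_k\big([x_k]_{t_k}-[x_{k-1}]_{t_{k-1}}\big).$$
The $k$-th term equals $v_k$ when $|x_k|\le t_k$ and $|x_{k-1}|\le t_{k-1}$. Otherwise $\psi_k+\psi_{k-1}\ge1$, and the term differs from $v_k$ by at most $4t_k$. Thus $|\Theta_h|\le12U_h$.

For the lower bound, let $k_0$ be the largest $k$ with $|x_k-x_{k-1}|>2t_k$, or $-\infty$ if there is none. If $k_0$ is finite, the terms $k<k_0$ of $U_h$ sum to at most $t_{k_0}\le E_h/4$. For $k\ge k_0$ we have $x_k=\Theta_h+\sum_{j\le k}v_j$. By Cauchy–Schwarz,
$$t_k\psi_k\le2t_k\psi(\Theta_h/t_k)+\frac2{t_k}\Big(\sum_{j\le k}v_j\Big)^2\le2t_k\psi(\Theta_h/t_k)+\frac L{\sqrt{t_k}}\sum_{j\le k}\frac{v_j^2}{\sqrt{t_j}}.$$
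Summing over $k\ge k_0$ and using (9) gives at most $8|\Theta_h|+LE_h$. This proves (13).

**Step 4: control of the sample.** Call a random family $(T_h)$ *controlled* if $\mathbb E\sup_h(T_h-L(b(h)+\tau))_+\le L\tau$. This property is preserved by sums and by multiplication by universal constants.

For $k\in\mathbb Z$ and $(g,g')\ne(u,u)$, let $\zeta=[(f_{g'}-f_g)/(2t_k)]_1$ and
$$Y_{k,g,g'}=\max\{\hat\nu[\zeta^2],|\nu^\sigma[\zeta]|\}-2\bar\nu[\zeta^2].$$
For $|y|\le1$ we have $e^{y^2}\le1+2y^2$ and $\cosh y\le1+y^2$. Hence $\mathbb Ee^{Y_{k,g,g'}}\le3$. The definition of $\lambda_k$ gives
$$\sum_{(g,g')\ne(u,u)}e^{-\lambda_k(g)-\lambda_{k-1}(g')}\le3\min\{1,4^{-k}\}.$$
Since $y_+\le e^y$, the variable
$$\Xi=\sum_kt_k\sum_{(g,g')\ne(u,u)}\big(Y_{k,g,g'}-\lambda_k(g)-\lambda_{k-1}(g')\big)_+$$
has $\mathbb E\Xi\le27\tau$.

For $(g,g')=(g_k,g_{k-1})$ we have $v_k=2t_k\zeta$, and $v_k=0$ if this pair is $(u,u)$. Summing over $k$ and using (13),
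$$\max\{\hat\nu[E_h],|\nu^\sigma[V_h]|\}\le4\Xi+12\sum_kt_k\lambda_k(g_k)+2\bar\nu[E_h]\le4\Xi+L\Lambda(h).$$
By (11), both families are controlled. By (8), so is $\nu^\sigma[\Theta_h]$.

We now use the argument of Giné and Zinn (1984), with offsets. Let $\beta_h=L(b(h)+\tau)$, with $L$ large enough. Symmetrization and contraction give
$$\mathbb E\sup_h\big(\hat\nu[|\Theta_h|]-\bar\nu[|\Theta_h|]-2\beta_h\big)_+\le2\,\mathbb E\sup_h\big(\nu^\sigma[|\Theta_h|]-\beta_h\big)_+\le2\,\mathbb E\sup_h\big(\nu^\sigma[\Theta_h]-\beta_h\big)_+\le L\tau.$$
The middle step is the contraction inequality with offsets (Meir and Zhang, 2003). To verify it, represent the positive part by an extra index with zero function and zero offset. Then average over one sign at a time, using
$$\sup_{h,h'}\big(\alpha_h+\alpha_{h'}+|y_h|-|y_{h'}|\big)\le\sup_{h,h'}\big(\alpha_h+\alpha_{h'}+y_h-y_{h'}\big).$$

Since $\bar\nu[|\Theta_h|]\le L\Lambda(h)$, the family $\hat\nu[|\Theta_h|]$ is controlled. By (13), so is $\hat\nu[U_h]$. Its conditional expectation given $Z_1,\dots,Z_n$ is $\nu[U_h]$, which is therefore controlled by Jensen's inequality. With (12), this proves (4) with the supremum taken over $\mathcal H'$.

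**Step 5: all hypotheses, and measurability.** Let $h\ne u$, and take $h_j$ as in Definition 2.4. By bounded convergence, the integrand of $\kappa_0(h_j,u)$ converges to that of $\kappa_0(h,u)$. Fatou's lemma gives $\kappa_0(h,u)\le\liminf_j\kappa_0(h_j,u)$. So the supremum in (4) equals the supremum over $\mathcal H_0$.

The pairs $(u,K)$ that satisfy (4) thus form a Borel set. Its sections are nonempty for $P$-almost every $u$. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a universally measurable selection, and this agrees $P$-almost everywhere with a Borel kernel. ∎

*Proof of Theorem 2.5(ii).* Put
$$Y_\pm(u)=\sup_{h\in\mathcal H_0}\big(\pm(\Delta(h)-\Delta(u))-c(h,u)\big)_+.$$
Fix a sample satisfying (5), a sign, and a finite $J\subset\mathcal H_0$. Move each $u$ to a maximizer of $\pm(\Delta(h)-\Delta(u))-c(h,u)$ over $h\in J\cup\{u\}$. Apply (5) to the image of $P$ under this map, and let $J$ increase to $\mathcal H_0$. Monotone convergence gives
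$$P[Y_\pm]\le\xi.\tag{14}$$
Take $\tau(u)=\varepsilon+\mathbb EY_+(u)+\mathbb EY_-(u)$, modified on the null set where it is infinite. Then (3) holds and $P[\tau]\le3\varepsilon$.

Let $\Psi(u)$ be the supremum in (4). Integrating $\kappa_0(h,u)\le Lc(h,u)+\Psi(u)$ against couplings proves (6) with $\xi'=P[\Psi]$. ∎

## C Proofs of Corollaries 2.3 and 2.6

*Proof of Corollary 2.3.* We may assume $\eta\ll P$. Write $T=\sqrt{(\mathrm{KL}(\eta\|P)+\ln(3/\delta))/n}$, and apply Theorem 2.2(ii) at level $\delta/2$. Since $x\ln x\ge-1/e$,
$$\eta[a]\le\ln(2/\delta)+\mathrm{KL}(\eta\|P)+1/e\le nT^2.$$
By (2), the bound $s\le2$ and Jensen's inequality,
$$|Q[\Delta]-\eta[\Delta]|\le3\,\mathrm{OT}_{\kappa_0}(Q,\eta)+5P[\tau]+12T.$$

Hoeffding's lemma gives $\mathbb Ee^{\lambda\Delta(u)}\le e^{\lambda^2/(8n)}$. Averaging over $\lambda\sim\mathcal N(0,2n)$ yields $\mathbb Ee^{n\Delta(u)^2}\le\sqrt2$. Thus $P[e^{n\Delta^2}]\le3/\delta$ with probability at least $1-\delta/2$. On that event, Donsker–Varadhan gives $|\eta[\Delta]|\le T$ for all $\eta$. ∎

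*Proof of Corollary 2.6.* We use two bounded-difference estimates.

First, replacing one $Z_i$ changes $\Delta(h)-\Delta(u)$ by at most $2/n$. By the Efron–Stein inequality, the supremum in (3) and the variables $P[Y_\pm]$ have variance at most $1/n$.

Second, the same replacement changes every $q_t(h,g)$ by at most $\psi(2/(nt))$. It therefore changes $\kappa_0$, and the supremum $\Psi(u)$ in (4), by at most $4/n$.

(i) Let $Y(u)$ be the supremum in (3) for the cost $\sqrt{C_nc}$. On the event (1) we have $|\Delta(h)|\le|\Delta(u)|+\sqrt{C_nc(h,u)}$, so $Y(u)\le2|\Delta(u)|$. By Chebyshev's inequality, $|\Delta(u)|\le n^{-1/2}$ with probability at least $3/4$. Hence $Y(u)\le2n^{-1/2}$ with probability at least $1/4$. The variance bound then gives $\mathbb EY(u)\le4n^{-1/2}$.

Apply Theorem 2.5(i) with $\tau=4n^{-1/2}$. For $P$-almost every $u$ we have $\mathbb E\Psi(u)\le Ln^{-1/2}$, and McDiarmid's inequality gives $\mathbb Ee^{n\Psi(u)^2/L}\le2$. As in the previous proof, with probability at least $1-\delta$ we have $\eta[\Psi]\le LT$ for all $\eta$. Now integrate $\kappa_0\le L\sqrt{C_nc}+\Psi$ against couplings of $Q$ and $\eta$.

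(ii) On the given event $|P[\Delta]|\le\varepsilon$, so the argument for (14) yields $P[Y_\pm]\le2\varepsilon$. By the variance bound, $\mathbb EP[Y_\pm]\le2\varepsilon+\sqrt{2/n}$. Apply Theorem 2.5(i) with $\tau=n^{-1/2}+\mathbb EY_++\mathbb EY_-$. Then $P[\tau]$ and $\mathbb EP[\Psi]$ are at most $L(\varepsilon+n^{-1/2})$. McDiarmid's inequality for $P[\Psi]$ completes the proof. ∎

## D Proofs of Theorems 3.1 and 3.2

**Lemma D.1.** *Fix $r>0$ and put $r_j=2^jr$ for $j\in\mathbb Z$. There is a kernel, depending only on $d$ and $r$, with the following property. Suppose that $s\le\Gamma d$ on $\mathcal H^2$. Given $h,u$, let $i\ge0$ be least with $d(h,u)\le r_i$, and let $\bar s>0$ satisfy $s(h,u)\le\bar s\le\Gamma r_i$. Then*
$$\kappa_a(h,u)\le L\bar s\sqrt{A/n},\qquad A=D\Big(1+\ln\frac{\Gamma r_i}{\bar s}\Big)+a+i+\ln_+\frac{\bar s}{\tau(u)\sqrt n}.$$

*Proof.* Let $N_j$ be a maximal set with pairwise distances greater than $r_j$. It is countable, and every point of $\mathcal H$ is within $r_j$ of it. For $i\ge0$ and $j\le i$, put
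$$N_{i,j}(u)=\{g\in N_j:d(g,u)\le2r_i\}.$$
This set is nonempty. Halving the radius $i-j+2$ times shows that it has at most $e^{D(i-j+2)}$ points. Define
$$K_u=\sum_{i\ge0}\sum_{j\le i}2^{-(i+1)}2^{-(i-j+1)}\operatorname{Unif}(N_{i,j}(u)).$$

Let $T=\bar s/\sqrt{nA}$. The scales $t>T$ contribute at most $\bar s^2/(nT)=AT$ to $\kappa_a(h,u)$.

Now let $t\in(2^{-l-1}T,2^{-l}T]$ with $l\ge0$. Take the largest $j$ with $\Gamma r_j\le2^{-l}\bar s$. Then $0\le i-j\le l+1+\log_2(\Gamma r_i/\bar s)$. Some $g\in N_{i,j}(u)$ has $d(h,g)\le r_j$, and it satisfies
$$q_t(h,g)\le4A,\qquad-\ln K_u(\{g\})\le L(l+1)A.$$
Also $a+2\ln_+(t/\tau(u))\le2A$, because $T\le\bar s/\sqrt n$. So the integrand is at most $L(l+1)A$. Summing over $l$ gives $\kappa_a(h,u)\le LAT$, which is the claim. ∎

*Proof of Theorem 3.1.* Concavity of $\phi$ follows from $\phi(x)\le x$ and
$$\frac{\phi''(x)}{\phi'(x)}=\frac{1-x^2-x^2/\phi(x)^2}{x(1+x^2)}\le0.$$
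Moreover, $\phi(x)$ is within universal factors of $\min\{1,x\}\sqrt{1+\ln_+x}$.

Apply Lemma D.1 with $a=0$, $r=1/(G\sqrt D)$, $\tau=n^{-1/2}$ and $\Gamma=2G$. Put $x=Gr_i=2^i/\sqrt D$ and $\bar s=2\min\{1,x\}$. Then $A\le LD(1+\ln_+x)$, so $\kappa_0(h,u)\le L\sqrt{D/n}\,\phi(x)$.

If $i=0$, then $\phi(x)\le D^{-1/2}$. Otherwise $x\le2Gd(h,u)$, so $\phi(x)\le2\phi(Gd(h,u))$. In both cases
$$\kappa_0\le L\sqrt{D/n}\,\phi(Gd)+Ln^{-1/2}.$$
Insert this into Corollary 2.3. ∎

*Proof of Theorem 3.2.* Minkowski's inequality gives $s\le\Gamma d$. Use the kernel of Lemma D.1, with $\tau=r\sqrt{\mu[G^2]/n}$ and $a=\ln(2/\delta)$. With probability at least $1-\delta$, Theorem 2.2(ii) holds and, by Markov's inequality, $\Gamma\le(1+\sqrt{2/\delta})\,\mu[G^2]^{1/2}$.

Let $\bar d=\max\{d,r\}$, so that $r_i\le2\bar d(h,u)$. Taking $\bar s=\Gamma r_i$ in Lemma D.1 gives
$$\kappa_a\le L\,\Gamma\bar d\,\sqrt{\frac{D+\ln(1/\delta)+\ln(\bar d/r)}n}.$$
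Assume $w<\infty$, let $\pi$ be optimal for $W_p(Q,P)$, and put $y=\bar d/(2w)$. Then $\pi[y^p]\le1$. Furthermore,
$$\ln(\bar d/r)\le\ln(2w/r)+\ln_+y,\qquad y\sqrt{\ln_+y}\le\frac{y^p}{\sqrt{p-1}}.$$
Integrating against $\pi$ bounds $\mathrm{OT}_{\kappa_a}(Q,P)$ as required. The remaining term is $5\tau\le5\Gamma w/\sqrt n$. ∎

## E Proofs of Theorem 3.3 and Proposition 3.4

Both proofs use one construction. Let $x_1,\dots,x_N$ be at distance at least $2\beta$ from each other and from the support of $P$. Let $\mu$ be uniform on $\{-1,1\}^N$, and set
$$\ell(h,z)=G\beta-G\sum_{j=1}^Nz_j\,(\beta-\|h-x_j\|)_+.$$
At most one summand is nonzero at any point. So the loss is $G$-Lipschitz along segments, hence $G$-Lipschitz, and it takes values in $[0,2G\beta]$. The gap vanishes on the support of $P$. Also $\Delta(x_j)=G\beta\bar z_j$, where the $\bar z_j$ are independent averages of $n$ uniform signs.

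*Proof of Theorem 3.3.* For an integer $1\le m\le n$, split the $n$ signs into $m$ blocks of size at least $n/(2m)$. By the Paley–Zygmund inequality and symmetry, a block of size $b$ has sum at least $\sqrt b/2$ with probability at least $3/32>1/11$. Hence
$$\mathbb P\big(\bar z_j\ge\sqrt{m/(8n)}\big)\ge11^{-m}.$$
Take $m=\min\{n,\lfloor\log_{11}(N/(2\delta))\rfloor\}$, which is at least $1$. With probability at least $1-e^{-2\delta}>\delta$,
$$\max_j\Delta(x_j)\ge L^{-1}G\beta\min\big\{1,\sqrt{\ln(N/\delta)/n}\big\}.\tag{15}$$

Let $P$ be uniform on $N_1$ points at mutual distance at least $4R$, and let $\beta\le R/8$. In the ball of radius $R$ around each of them, take a maximal $2\beta$-separated set containing the center. By comparison of volumes it has at least $(R/2\beta)^k$ points. Let the $x_j$ be all these points except the centers. Then
$$N\ge N_1(R/4\beta)^k\ge2^kN_1.$$
Obtain $Q$ from $P$ by moving one atom to the maximizer in (15), starting from the center of its ball. Then $W_p(Q,P)\le RN_1^{-1/p}$ for $p\ge1$, and $Q[\Delta]=\max_j\Delta(x_j)/N_1$.

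(a) Take $N_1=\lceil e^{p/(p-1)}\rceil$, $R=rN_1^{1/p}$ and $\beta=R/8$. Then $R/N_1\ge r/(2e)$ and $\ln N\ge k\ln2+1/(p-1)$.

(b) Take $N_1=\lceil e^n\rceil$, $R=rN_1$ and $\beta=R/8$. Then $\ln N\ge n$.

(c) Take $N_1=1$, $R=r$ and $\beta=\min\{r/8,1/(2G)\}$. Then the loss lies in $[0,1]$, $G\beta\ge\min\{1,Gr\}/8$, and $\ln N\ge L^{-1}k(1+\ln_+(Gr))$.

In each case (15) gives the claim. ∎

*Proof of Proposition 3.4.* Take $G=1$, $\beta=1/2$, $N=2^n$ and $x_j=2j+1$. Let $P$ be uniform on $\{2,4,\dots,2N\}$, and let $Q$ be uniform on the $x_j$. Then $\mathrm{OT}_{\phi(d)}(Q,P)\le\phi(1)$, which gives the first claim.

Let $J$ be the set of $j$ such that $C_nc(x_j,u)<1/4$ for some $u$ in the support of $P$. The events $\{\Delta(x_j)^2=1/4\}$ are independent and have probability $2^{1-n}$. If one of them occurs with $j\in J$, then (1) fails. Hence $(1-2^{1-n})^{|J|}\ge1/2$, which forces $|J|\le N/2$.

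So in every coupling of $Q$ with some $\eta\ll P$, at least half of the mass has $C_nc\ge1/4$. This gives $C_n\mathrm{OT}_c(Q,\eta)\ge1/8$. ∎
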